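# Exact Scoring for Differentially Private Transmission Disequilibrium Tests: Constant Cost per SNP from Family Counts

Claude

*Autonomous unpublished manuscript*

Significant single nucleotide polymorphisms (SNPs) in a family-based study can be released with differential privacy by using the shortest Hamming distance (SHD) score. For the transmission disequilibrium test (TDT), Yamamoto and Shibuya compute this score from the counts of family types in $\mathcal O(nm)$ operations for $n$ trios and $m$ SNPs. Their $\mathcal O(m)$ algorithm is only approximate. We compute the exact scores from the same counts in the optimal $\mathcal O(m)$ arithmetic operations, counting square roots and rounding. For trios, we give a closed form valid at every positive threshold. Our main result covers any mixture of families with at most $r$ affected children, at a cost per SNP that is polynomial in $r$ and independent of $n$ for every threshold of at least 1. For multi-allelic markers, time polynomial in $\log n$ and the length of the threshold suffices when the family size and the number of alleles are fixed. When the number of alleles is part of the input, the problem is NP-hard even for trios.

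Keywords: Differential Privacy; GWAS; TDT; Shortest Hamming Distance.

## 1. Introduction

Genome-wide association studies (GWAS) search millions of SNPs for links to disease. Their findings need to be shared, but aggregate genomic data can reveal who took part [6]. Differential privacy [2] limits this risk, and the exponential mechanism [9] is a standard way to select significant SNPs under it. Johnson and Shmatikov [7] proposed scoring each SNP by the number of records that must change to reverse the outcome of the test. This SHD score has sensitivity 1, but evaluating it is an integer optimization problem. For the allelic test in case-control studies, Simmons and Berger [12] solved that problem in constant time using convexity.

Less is known for the family-based TDT [14]. Wang et al. [15] treated trios by a shortest path computation. Yamamoto and Shibuya [17] replaced it with a greedy algorithm taking $\mathcal O(n)$ steps per SNP, and they also gave a constant-time approximation. They listed larger families and multi-allelic markers as open directions. They subsequently treated families with exactly two affected children [16], and studied selection by smooth sensitivity in place of the SHD score [18]. We know of no exact algorithm for the TDT whose cost is independent of $n$. Related distances for randomized experiments have been computed by integer programming [5].

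This paper gives three results. Each algorithm takes the counts of family types as input, as in [17].

1. **Trios.** The exact score takes $\mathcal O(1)$ operations, including at most two square roots (Theorem 1).
2. **General families.** For biallelic markers and any mixture of families with at most $r$ affected children, the exact score takes $\mathcal O(r^7\log 2r)$ operations at any threshold of at least 1. This follows from a theorem on statistics $X^2/V$, where $X$ and $V$ are sums of bounded integer contributions (Theorem 2). In this generality, replacing one family type after another, as in [17], is not exact for any order of the types.
3. **Multi-allelic markers.** For fixed family size and a fixed number of alleles, the exact score takes time polynomial in $\log n$ and the length of the threshold (Theorem 3). For an unrestricted number of alleles, computing it is NP-hard (Theorem 4).

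Theorem 1 uses the replacement orders of [17]. Theorem 2 adapts the proximity technique developed for integer programming and knapsack problems [3, 11], in which a greedy solution is corrected by a small dynamic program; see [10] for a multiple-choice version. The additional work here is to handle a quadratic boundary and to confine the unknown distance to a window whose length does not depend on $n$. Theorem 3 relies on the algorithm of Khachiyan and Porkolab [8].

Section 2 fixes the definitions, and Section 3 contains the algorithms and proofs. Section 4 works through two examples, and Section 5 discusses limitations.

## 2. Preliminaries

### 2.1. TDT

Consider a SNP with alleles $M_1$ and $M_2$. Let $b$ and $c$ count the transmissions of $M_1$ and $M_2$, respectively, from heterozygous parents to affected children. The TDT statistic is

$$T=\frac{(b-c)^2}{b+c},$$

with $0/0=0$ throughout the paper. A trio contributes $(1,0)$, $(0,1)$, $(1,1)$, $(2,0)$, $(0,2)$ or $(0,0)$ to $(b,c)$. We write $n_1,\dots,n_6$ for the numbers of trios of these types, in this order.

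Larger families are covered by the following model.

**Definition 1.** (*Additive design*) Each family belongs to a public class, and each class has a finite set of admissible records $(x,v)\in\mathbb Z^2$. For an integer $R\ge2$, all records satisfy $|x|\le R$ and $0\le v\le R$, and $v=0$ implies $x=0$. A dataset $D$ assigns to each family $i$ a record $D_i$ admissible for its class. Its totals are $(X,V)=\sum_iD_i$, and its statistic is $T=X^2/V$. A *type* is a class together with one of its admissible records, and $t$ denotes the number of types.

For the TDT, a family's record is its contribution to $(b-c,\,b+c)$. A family with $j$ affected children has $v\in\{0,j,2j\}$ and $x\in\{-v,-v+2,\dots,v\}$. With at most $r$ affected children per family, we have $R=2r$ and $t=\mathcal O(r^2)$. One may use a class for each family size, or a single class if the size should also be protected.

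The haplotype-sharing statistic for two affected children [14, 16] is also additive. Each heterozygous parent contributes $(1,1)$ if both children receive the same allele, and $(-1,1)$ otherwise.

### 2.2. Differential Privacy

Let $\operatorname{dist}(D,E)$ be the number of families on which $D$ and $E$ differ. Two datasets are neighbors if they differ in one family.

**Definition 2.** (*$\epsilon$-Differential privacy* [2]) A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(E)\in S]$ for all neighbors $D,E$ and all sets $S$ of outputs.

**Definition 3.** (*The SHD score* [7, 17]) Fix a threshold $\tau>0$, and call a dataset *significant* if $T\ge\tau$. Let $\delta(D)$ be the least distance from $D$ to a dataset of the opposite status. The SHD score is $\delta(D)-1$ if $D$ is significant, and $-\delta(D)$ otherwise.

This is the recursive definition of [17] written out, with $\tau$ in place of $c^*$. If $\delta(D)=\infty$, all datasets have the same status, and we assign them one constant score.

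The score has sensitivity at most 1. Indeed, neighbors of equal status have values of $\delta$ differing by at most 1, and neighbors of opposite status have scores $0$ and $-1$.

## 3. Methods

Our task is to compute $\delta(D)$ from $\tau$ and the number of families of each type. In Theorems 1 and 2, an *operation* is an arithmetic operation, a comparison, a square root or a rounding. This is the model in which the approximation of [17] takes constant time. We use square roots only to round roots of quadratics, so for rational $\tau$ the algorithms can be run exactly with integer square roots. Theorems 3 and 4 concern bit complexity.

### 3.1. Exact Algorithm for Trios

In this subsection, put $x=b-c$. Call a pair $(x,c)$ with $c\ge0$ *positive* if $x>0$ and $x^2\ge\tau(x+2c)$. Equivalently,

$$x\ge g(c):=\frac{\tau+\sqrt{\tau^2+8\tau c}}{2}.\tag{1}$$

The function $g$ is increasing and at least $\tau$. Call a dataset *negative* if exchanging the two alleles makes it positive. A dataset is significant exactly when it is positive or negative.

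Table 1 gives the replacement orders of [17]. One replacement in direction $\sigma$ adds $\sigma(\alpha,-\beta)$ to $(x,c)$. Algorithm 1 processes a whole type at once and solves for the point at which the boundary (1) is crossed.

Table 1. Replacement orders. Each entry is an old record $(b,c)$ followed by $\alpha,\beta$.

| $\sigma$ | New record | 1st | 2nd | 3rd | 4th | 5th |
|---|---|---|---|---|---|---|
| $+1$ | $(2,0)$ | $(0,2)$: 4, 2 | $(0,1)$: 3, 1 | $(1,1)$: 2, 1 | $(0,0)$: 2, 0 | $(1,0)$: 1, 0 |
| $-1$ | $(0,2)$ | $(2,0)$: 4, 2 | $(1,0)$: 3, 2 | $(0,0)$: 2, 2 | $(1,1)$: 2, 1 | $(0,1)$: 1, 1 |

**Algorithm 1.** Exact distance for trios.

**Input:** $n_1,\dots,n_6$ and $\tau$. **Output:** $\delta(D)$.

1. If $D$ is negative, exchange the alleles.
2. If $D$ is positive, return Cross$(-1)$.
3. Otherwise, run Cross$(+1)$ on $D$ and on $D$ with the alleles exchanged, and return the smaller value.

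The procedure Cross$(\sigma)$ starts from the dataset's pair $(x,c)$ and $k=0$. It does the following for each of the five types in row $\sigma$, where $N$ is the count of that type.

- Set $(x',c')=(x+\sigma N\alpha,\ c-\sigma N\beta)$.
- If exactly one of $(x,c)$ and $(x',c')$ is positive, set $\rho=\beta/\alpha$ and
$$y=\tau\left(\tfrac12-\rho\right)+\sqrt{\tau^2\left(\tfrac12-\rho\right)^2+2\tau(c+\rho x)}.$$
Return $k+\lceil (y-x)/\alpha\rceil$ if $\sigma=+1$, and $k+\lfloor (x-y)/\alpha\rfloor+1$ if $\sigma=-1$.
- Otherwise, set $(x,c,k)\leftarrow(x',c',k+N)$.

If all five types are exhausted, it returns $\infty$.

**Theorem 1.** *For every trio dataset and every $\tau>0$, Algorithm 1 returns $\delta(D)$ in $\mathcal O(1)$ operations, at most two of which are square roots.*

**Proof.** The cost is immediate, since positivity can be tested without a square root. Let $(x_k,c_k)$ be the pair reached after the first $k$ single replacements in direction $\sigma$.

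*Cross finds the first change of positivity.* Since $\alpha>0$, $\beta\ge0$ and $g$ is increasing, $x-g(c)$ is strictly monotone along the polygonal path through these pairs. The endpoint tests therefore identify the segment on which positivity changes, if there is one.

Suppose this segment starts at $(x,c)$. It contains a unique point $(y,\,c-\rho(y-x))$ with equality in (1), and this $y$ solves

$$y^2-\tau(1-2\rho)y-2\tau(c+\rho x)=0.$$

We have $y\ge\tau$, while the two roots sum to at most $\tau$. Thus $y$ is the larger root, as in the algorithm. The rounding formulas give the least $j$ with $x+j\alpha\ge y$ and the least $j$ with $x-j\alpha<y$, respectively.

*Non-significant data.* In row $+1$, $\alpha$ is the largest increase in $x$ obtainable by changing a family of that type, and $\beta$ is the largest decrease in $c$. Both are nonincreasing along the row. Hence every dataset within distance $k$ has $x\le x_k$ and $c\ge c_k$. By (1), a positive dataset exists within distance $k$ exactly when $(x_k,c_k)$ is positive. Exchanging the alleles handles negative datasets.

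*Positive data.* The same argument for row $-1$ shows that every dataset within distance $k$ has $x\ge x_k$ and $c\le c_k$. Let $k$ be the first index at which $(x_k,c_k)$ is not positive. It exists because $x_n=-2n$. All datasets within distance $k-1$ are positive, so $\delta(D)\ge k$.

If $x_k\ge0$, the dataset reached is non-significant. If $x_k<0$, let $u$ be the original contribution to $x$ of the last family replaced. Since $x_k=x_{k-1}-u-2<0<x_{k-1}$, the integer $u-x_{k-1}$ lies between $-2$ and $2$. Some trio type has this contribution, and using it for the last replacement gives $x=0$. In both cases $\delta(D)=k$. □

### 3.2. Exact Algorithm for General Families

Fix a dataset $D$ in an additive design. For $0\le k\le n$, let $B_k$ be the set of datasets within distance $k$ of $D$. We apply functions of $(X,V)$ to datasets through their totals.

Put $F=X^2-\tau V$. A dataset is non-significant exactly when $F<0$ or $V=0$. For real $\lambda$, put $w_\lambda=V-\lambda X$. Then

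$$F=\left(X-\frac{\tau\lambda}{2}\right)^2-\tau w_\lambda-\frac{\tau^2\lambda^2}{4}.\tag{2}$$

**Greedy paths.** The linear function $w_\lambda$ is easy to maximize. In each class, choose a record maximizing it. A family's *gain* is the increase in $w_\lambda$ when it takes that record. Sort the types by nonincreasing gain, keep a fixed order of families within each type, and replace the first $k$ families. This attains

$$W_\lambda(k):=\max_{B_k}w_\lambda=w_\lambda(D)+(\text{sum of the $k$ largest gains}).$$

Every comparison in this construction tests the sign of $p'-\lambda p$ for integers $|p|\le4R$ and $|p'|\le2R$. List the fractions $p'/p$ with $p\ne0$ as $\lambda_1<\dots<\lambda_s$, where $s=\mathcal O(R^2)$. Put $\lambda_0=-\infty$ and $\lambda_{s+1}=\infty$.

The comparisons have constant outcomes on each interval $(\lambda_h,\lambda_{h+1})$. Each interval therefore gives one *greedy path* $G_h(0),\dots,G_h(n)$. By continuity, $G_h(k)$ maximizes $w_\lambda$ over $B_k$ for every real $\lambda\in[\lambda_h,\lambda_{h+1}]$. Write $X_h(k)$ for its first total. The same construction for $-w_\lambda$ gives minimizing paths $G_h^-$.

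The totals along a path are affine in $k$ on each of at most $t$ ranges, and we store paths in this form. Each sort involves $\mathcal O(R^2)$ distinct gains, so all paths can be built in $\mathcal O(tR^2\log R)$ operations.

**A relaxation.** Define

$$\varphi(k)=\min_{B_k}F,\qquad L_\lambda(k)=-\tau W_\lambda(k)-\frac{\tau^2\lambda^2}{4},\qquad \psi(k)=\sup_\lambda L_\lambda(k).$$

Both $\varphi$ and $\psi$ are nonincreasing, and (2) gives $\psi\le\varphi$. For significant data, Algorithm 2 first finds where $\psi$ becomes negative, and then searches a short window for the point where $\varphi$ does. The minimum of an empty set is $\infty$.

**Algorithm 2.** Exact distance for an additive design.

**Input:** The $t$ types, their counts, and $\tau$. **Output:** $\delta(D)$.

1. If $D$ is non-significant, return the least $k$ for which some $G_h^-(k)$ is significant.
2. Let $d_0$ be the number of families with $v>0$ if all of them admit the record $(0,0)$. Otherwise let $d_0=\infty$.
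3. Compute $k_0=\min\{k:\psi(k)<0\}$. If $k_0=\infty$, return $d_0$.
4. By binary search, find the least $d$ with $\varphi(d)<0$ in the range
$$k_0\le d\le\min\{n,\ k_0+\lceil16R^3/\tau\rceil+16R\}.$$
5. Return $\min\{d,d_0\}$.

**Theorem 2.** *For every additive design and every $\tau>0$, Algorithm 2 returns $\delta(D)$ and can be implemented with*

$$\mathcal O\big(tR^5\log(R+1/\tau)\big)$$

*operations, independently of $n$. In particular, for the biallelic TDT with at most $r$ affected children per family and $\tau\ge1$, the exact SHD score takes $\mathcal O(r^7\log 2r)$ operations.*

The proof uses four lemmas. The first lets us move between two datasets without leaving $B_k$.

**Lemma 1.** *Let $E,E'\in B_k$. The families on which they differ can be partitioned into blocks of size at most two, such that switching from $E$ to $E'$ on any collection of blocks gives a dataset in $B_k$. Each block changes $X$ by at most $4R$ in absolute value.*

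**Proof.** Switching one family changes the distance to $D$ by $-1$, $0$ or $1$. Pair families of effect $1$ with families of effect $-1$ until one kind runs out, and leave the rest as singletons. The nonzero effects of the blocks now share one sign. Any collection of switches thus gives a distance between $\operatorname{dist}(D,E)$ and $\operatorname{dist}(D,E')$. Finally, one family changes $X$ by at most $2R$. □

Call $(\lambda,E)$ an *anchor for $k$* if $E$ maximizes $w_\lambda$ over $B_k$ and $|X(E)-\tau\lambda/2|\le2R$.

**Lemma 2.** *Fix $k$.*

*(a) If $\lambda=2X_h(k)/\tau$ lies in $[\lambda_h,\lambda_{h+1}]$, then $(\lambda,G_h(k))$ is an anchor and $\psi(k)=\varphi(k)=F(G_h(k))$.*

*(b) If $1\le h\le s$ and*

$$X_h(k)<\tau\lambda_h/2<X_{h-1}(k),\tag{3}$$

*then there is an anchor $(\lambda_h,E)$. Moreover, $\psi(k)=L_{\lambda_h}(k)$ and $\varphi(k)\le\psi(k)+4R^2$.*

*The hypothesis of (a) or (b) holds for some $h$. Given the paths, an anchor can be found in $\mathcal O(tR^2)$ operations. It is described by $\mathcal O(t)$ groups of families, each with a common type in $D$ and a common record in $E$.*

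**Proof.** By (2), $F\ge\psi(k)$ on the convex hull of the totals of $B_k$. If a point $P$ of this hull has $X=\tau\lambda/2$ and $w_\lambda=W_\lambda(k)$, then $F(P)=L_\lambda(k)\le\psi(k)$. Hence

$$F(P)=L_\lambda(k)=\psi(k).\tag{4}$$

Taking $P$ to be the totals of $G_h(k)$ proves (a).

For (b), put $\lambda=\lambda_h$. Both $G_{h-1}(k)$ and $G_h(k)$ maximize $w_\lambda$ over $B_k$. Apply Lemma 1 to them. No single block can increase $w_\lambda$, and the increments sum to zero, so every increment is zero.

Switching the blocks one at a time therefore passes only through maximizers. By (3), two consecutive datasets in this sequence have values of $X$ enclosing $\tau\lambda/2$. These values differ by at most $4R$, so one of the two datasets gives an anchor $(\lambda,E)$. A point on the segment between their totals satisfies the conditions for (4). Equation (2) then gives $\varphi(k)\le F(E)\le\psi(k)+4R^2$.

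To see that one case applies, take the least $h$ with $2X_h(k)/\tau\le\lambda_{h+1}$. If (a) fails for this $h$, then $2X_h(k)/\tau<\lambda_h$. Thus $h\ge1$, and the minimality of $h$ gives (3).

Evaluating all paths at $k$ costs $\mathcal O(tR^2)$. A greedy dataset splits at most one type, so in case (b) the blocks can be formed as $\mathcal O(t)$ runs of identical blocks. We scan the runs and locate the crossing within a run by one division. The resulting dataset has $\mathcal O(t)$ groups. □

The next lemma uses the zero-sum exchange argument of [3, 11].

**Lemma 3.** *If $(\lambda,E)$ is an anchor for $k$, some minimizer of $F$ over $B_k$ differs from $E$ in at most $16R$ families. Consequently, $\varphi(k)$ can be computed in $\mathcal O(tR^5)$ operations.*

**Proof.** Choose a minimizer $E'$ as close to $E$ as possible. Since $F(E')\le F(E)$ and $w_\lambda(E')\le w_\lambda(E)$, equation (2) gives

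$$|X(E')-\tau\lambda/2|\le|X(E)-\tau\lambda/2|\le2R.$$

Apply Lemma 1 to $E$ and $E'$. The increments of $X$ on the blocks lie in $[-4R,4R]$, and so does their sum.

Order the blocks as follows. Take a nonnegative increment when the current partial sum is at most zero, and a negative increment otherwise. If the required sign is unavailable, all remaining increments have one sign, and the partial sums move monotonically to the total. Every partial sum is therefore an integer in $[-4R,4R]$.

If there are more than $8R$ blocks, two partial sums coincide, counting the initial zero. Some nonempty collection of blocks then has total $X$-increment zero. Each block has a nonpositive $w_\lambda$-increment, because $E$ is a maximizer. Undoing this collection in $E'$ stays in $B_k$, preserves $X$, and does not decrease $w_\lambda$. By (2), the result is a minimizer closer to $E$, a contradiction. Thus there are at most $8R$ blocks, containing at most $16R$ families.

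To compute $\varphi(k)$, take the anchor of Lemma 2. Families within a group are interchangeable, so we need to vary only $16R$ members of each group, or all members of a smaller group. This leaves $\mathcal O(tR)$ families.

In a minimizer, family $i$ has either the record $D_i$ or the admissible record with the largest $v$ for some value of $x$. Otherwise, raising $v$ would decrease $F$ without increasing the distance to $D$. Each family thus has $\mathcal O(R)$ options.

Process these families by dynamic programming. A state records the changes, relative to $E$, in $X$ and in the distance to $D$, and it stores the largest attainable change in $V$. By the first part, it suffices to keep states in which the two changes have absolute values at most $32R^2$ and $16R$. There are $\mathcal O(R^3)$ such states. Finally, minimize $F$ over the final states whose distance to $D$ is at most $k$. The cost is $\mathcal O(tR\cdot R\cdot R^3)$. □

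A binary search over all $k$ would still cost a factor $\log n$. The last lemma removes it.

**Lemma 4.** *If $d=\min\{k:\varphi(k)<0\}$ is finite, then*

$$k_0\le d\le k_0+\lceil16R^3/\tau\rceil+16R.$$

**Proof.** The lower bound follows from $\psi\le\varphi$. Put $k=k_0+\lceil16R^3/\tau\rceil$. We may assume $k<d\le n$. Then $\psi(k)<0\le\varphi(k)$, which rules out case (a) of Lemma 2. Take the anchor $(\lambda,E)$ from case (b).

The denominator of $\lambda$ is at most $4R$. Every gain for $w_\lambda$ is therefore zero or at least $1/(4R)$. If the $k$-th largest gain were positive, we would have

$$W_\lambda(k)-W_\lambda(k_0)\ge\frac{k-k_0}{4R}\ge\frac{4R^2}{\tau}.$$

This would give

$$\varphi(k)\le L_\lambda(k)+4R^2\le L_\lambda(k_0)\le\psi(k_0)<0,$$

a contradiction.

The $k$-th largest gain is thus zero, so $W_\lambda(k)=W_\lambda(n)$. Hence $(\lambda,E)$ is also an anchor for $n$. By Lemma 3, a minimizer of $F$ over all datasets lies within distance $16R$ of $E$, and so within distance $k+16R$ of $D$. Its value is negative because $d$ is finite. Therefore $d\le k+16R$. □

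**Proof of Theorem 2.** Suppose first that $D$ is non-significant, and that some $E\in B_k$ is significant. Put $\lambda=2X(E)/\tau$, which is nonzero. Some $E'=G_h^-(k)$ minimizes $w_\lambda$ over $B_k$. By (2),

$$w_\lambda(E')\le w_\lambda(E)=-\frac{F(E)}{\tau}-\frac{\tau\lambda^2}{4}\le-\frac{\tau\lambda^2}{4}<0.$$

Using (2) again gives $F(E')\ge0$. The totals of $E'$ are not $(0,0)$, so $V(E')>0$ by Definition 1. Thus $E'$ is significant. Since every $G_h^-(k)$ lies in $B_k$, Step 1 is correct.

Now suppose that $D$ is significant. The distance to a dataset with $V=0$ is $d_0$. By Lemma 4, Steps 3 and 4 find the distance to a dataset with $F<0$, or establish that there is none. The smaller of these distances is $\delta(D)$.

For the cost, note that the least integer satisfying a fixed number of linear or quadratic inequalities in one variable can be found in $\mathcal O(1)$ operations. Step 1 solves such a system on each of the $\mathcal O(tR^2)$ affine ranges of the paths.

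For Step 3, Lemma 2 shows that $\psi(k)<0$ exactly when, for some $h$, one of the following holds:

- $F(G_h(k))<0$;
- condition (3) holds and $L_{\lambda_h}(k)<0$.

The first condition is quadratic in $k$ on each range of $G_h$. The second consists of three linear inequalities on each of the at most $2t$ common ranges of $G_{h-1}$ and $G_h$. Step 3 therefore costs $\mathcal O(tR^2)$.

Step 4 makes $\mathcal O(\log(R+1/\tau))$ evaluations of $\varphi$, each costing $\mathcal O(tR^5)$ by Lemma 3. □

Polynomial dependence on $R$ cannot be replaced by polynomial dependence on $\log R$, in bit complexity, unless P = NP. Given positive integers $a_1,\dots,a_n$, take $\tau=1$ and let family $i$ admit the two records $(\pm na_i,1)$. A dataset is then non-significant exactly when $X=0$. For the dataset with all signs positive, $\delta$ is finite exactly when the $a_i$ form a yes-instance of PARTITION.

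### 3.3. Multi-Allelic Markers

Consider a marker with a public list of $q$ alleles. Among transmissions from heterozygous parents carrying allele $l$, let $b_l$ count those in which $l$ is transmitted, and $c_l$ those in which it is not. The statistic of Spielman and Ewens [13] is

$$T=\frac{q-1}{q}\,S,\qquad S=\sum_{l=1}^q\frac{(b_l-c_l)^2}{b_l+c_l}.\tag{5}$$

More generally, let each record consist of $q$ pairs $(x_l,v_l)$ as in Definition 1, and let $T=\kappa\sum_lX_l^2/V_l$ for a rational $\kappa>0$. This form also includes the combined statistic for two affected children in [16], which is the sum of the TDT and haplotype-sharing statistics.

We use the following result of Khachiyan and Porkolab [8]. Let $Y$ be a bounded convex set described by a Boolean combination of polynomial equations and strict or weak inequalities with integer coefficients. Suppose the dimension, the degrees and the number of polynomials are fixed. Then one can minimize the last coordinate over the integer points of $Y$, or decide that there are none, in time polynomial in the bit length of the coefficients.

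**Theorem 3.** *Fix $q$, $\kappa$, the classes and their admissible records. Given the type counts and a rational $\tau>0$, the exact SHD score for $T=\kappa\sum_lX_l^2/V_l$ can be computed in time polynomial in $\log n$ and the bit length of $\tau$.*

**Proof.** Regard the totals as linear functions of a real vector $z\ge0$ of type counts. Since $V_l=0$ implies $X_l=0$,

$$T(z)=\kappa\max_{\theta\in\mathbb R^q}\sum_l\big(2\theta_lX_l(z)-\theta_l^2V_l(z)\big).\tag{6}$$

The maximum is attained at $\theta_l=X_l/V_l$. As a maximum of linear functions, $T$ is convex and subadditive.

Suppose $D$ is significant, with count vector $z^D$. Let $Y$ consist of the pairs $(z,k)$ such that $z\ge0$ has the same class totals as $z^D$ and

$$\|z-z^D\|_1\le2k,\qquad 0\le k\le n,\qquad T(z)<\tau.$$

An integer vector $z$ with these class totals is reached by $\|z-z^D\|_1/2$ replacements, and by no fewer. Hence $\delta(D)$ is the least $k$ over the integer points of $Y$. The set $Y$ is bounded and convex. Distinguishing which $V_l$ vanish and clearing denominators describes it by a fixed number of polynomials of fixed degree, so [8] applies.

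Suppose instead that $D$ is non-significant and $E\in B_k$ is significant. By (6), some linear function $\ell\le T$ satisfies $\ell(E)=T(E)$. The greedy maximizer of $\ell$ over $B_k$ is then significant too.

A greedy path is determined by one target record per class and an order of the types. There are a fixed number of such paths, and we try all of them. On an affine range starting at a non-significant dataset, convexity makes the non-significant points an initial segment. Endpoint tests and binary search thus find the first significant point of each path with $\mathcal O(\log n)$ evaluations of $T$. The least position found is $\delta(D)$. □

The number of alleles cannot be left unrestricted. We show this for thresholds at or above $q-1$, the mean of the reference chi-squared distribution.

**Theorem 4.** *Let $\tau(q)$ be any rational-valued function, computable in time polynomial in $q$, with $q-1\le\tau(q)\le q^{\mathcal O(1)}$. When $q$ is part of the input, computing the SHD score for (5) at threshold $\tau(q)$ is NP-hard, even for explicitly listed trios.*

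**Proof.** We reduce from deciding whether a 4-regular graph has an independent set of size $k$, which is NP-complete [4]. Let the graph have $N$ vertices, with $1\le k\le N$. Put

$$q=8N,\qquad \tau'=\frac{q\,\tau(q)}{q-1},\qquad P=\lceil\tau'/2\rceil-4k.$$

Significance means $S\ge\tau'$. Since $\tau'\ge q\ge8k$, we have $P\ge0$. Also,

$$2P+8k-2<\tau'\le2P+8k.\tag{7}$$

Assign a distinct allele to each of the $2N$ edges, and reserve four more alleles $A,A',C,C'$. Orient each component along an Euler tour, so that every vertex has two outgoing and two incoming edges.

For each vertex, create a trio with two heterozygous parents. They transmit the two outgoing alleles, one each, and their untransmitted alleles are the two incoming ones. Every edge allele then has $b_l=c_l=1$ and contributes zero to $S$.

Add $P$ trios in which one parent has genotype $AA'$ and transmits $A$, while the other parent is homozygous. The resulting dataset $D$ has polynomial size. It has $S=2P$ and is non-significant by (7). We claim that $\delta(D)\le k$ exactly when the graph has an independent set of size $k$.

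Given such a set, replace its $k$ trios by trios in which both parents have genotype $CC'$ and transmit $C$. Now $4k$ edge alleles contribute 1 each, and $C$ and $C'$ contribute $2k$ each. Thus $S=2P+8k\ge\tau'$.

Conversely, replace at most $k$ trios, and let $U$ be the set of vertices whose trios are replaced. Let $e(U)$ count the edges inside $U$. Among the unchanged trios, an edge allele contributes 1 if exactly one of its ends lies in $U$, and zero otherwise. The unchanged trios alone therefore have $S\le2P+4|U|-2e(U)$. The new trios alone have $S\le\sum_l(b_l+c_l)\le4k$. By the subadditivity that follows from (6), the whole dataset has

$$S\le2P+4|U|-2e(U)+4k.$$

By (7), it can be significant only if $|U|=k$ and $e(U)=0$. □

### 3.4. Releasing the Top $K$ SNPs

Let $u_1,\dots,u_m$ be the exact scores. The mechanism of [17] draws $K$ SNPs without replacement, with weights $\exp(\epsilon u_i/(2K))$. It is $\epsilon$-differentially private by [9] and composition. The same distribution results from adding independent Gumbel noise of scale $2K/\epsilon$ to the scores and keeping the $K$ largest [1].

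Linear-time selection finds this set in $\mathcal O(m)$ comparisons. For trios, or for any fixed additive design with $\tau\ge1$, the release from type counts therefore takes $\mathcal O(m)$ operations and $m$ noise samples. The bound for scoring is optimal, since there are $m$ scores to produce.

## 4. Examples

The following examples are calculated by hand. We report no timing experiments.

### 4.1. Trio Families

Take $\tau=30$ and $(n_1,\dots,n_6)=(330,170,100,2,0,398)$. Then $(x,c)=(164,270)$, which is positive. Replacing the two families of type $(2,0)$ gives $(156,274)$, which is still positive. The crossing occurs within type $(1,0)$, where $\rho=2/3$ and

$$y=-5+\sqrt{22705}\approx145.68.$$

Hence $\delta=2+\lfloor(156-y)/3\rfloor+1=6$, and the score is 5.

For significant data, the approximation of [17] is $\lceil(|b-c|-\sqrt{\tau(b+c)})/4\rceil-1$, which gives 4 here. Its error can grow linearly with $n$. If $\tau$ is fixed and all trios have type $(1,0)$, the exact score is $n/3-\mathcal O(\sqrt n)$, while the approximation is $n/4-\mathcal O(\sqrt n)$.

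### 4.2. Families of Different Sizes

Take $\tau=37.35$, with one class for each family size. The dataset has 33 trios with $(x,v)=(2,2)$ and four families with three affected children. Two of these four have record $(2,6)$, and the other two have record $(0,0)$. The totals are $(70,78)$, which is significant.

With at most two replacements, $X$ stays positive. The best new record is thus $(-2,2)$ for a trio and $(-6,6)$ for a larger family. The corresponding moves for the three types are $(-4,0)$, $(-8,0)$ and $(-6,6)$. A single move, or two moves involving a trio, leaves $T>42$. Table 2 lists the other possibilities.

Table 2. Replacing two of the larger families.

| Old records | New totals | $T$ | Status |
|---|---|---|---|
| $(2,6)$ and $(2,6)$ | $(54,78)$ | 37.385 | significant |
| $(2,6)$ and $(0,0)$ | $(56,84)$ | 37.333 | non-significant |
| $(0,0)$ and $(0,0)$ | $(58,90)$ | 37.378 | significant |

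So $\delta=2$, and attaining it requires using two types partially. No rule that exhausts one type before starting another finds this solution. This is why Algorithm 2 needs the correction in Lemma 3.

## 5. Conclusion

Given the counts of family types, the exact SHD score of the biallelic TDT can be computed with a number of operations independent of the cohort size. This holds for trios and for any mixture of families of bounded size. For multi-allelic markers, the time is polylogarithmic in the cohort size when the design and the number of alleles are fixed, and the problem is NP-hard when the number of alleles is unrestricted.

These bounds concern scoring. Tabulating the counts from raw genotypes still requires reading all $nm$ family records. The exponent of $R$ in Theorem 2 has not been optimized, and the constants in Theorem 3 are large. It remains open whether a fixed number $q\ge3$ of alleles admits an operation count independent of $n$, and how closely an efficiently computable score of sensitivity 1 can approximate the SHD score when $q$ grows.
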